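# Filter Size and the Width Needed for Robust Training

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The usual defense against adversarial examples is to train on them [1, 2]. How well this works depends on the architecture. Collins, Li and Li [3] report that on MNIST, at attack radius 0.3, a convolutional network (CNN) reaches 93% robust accuracy while a fully connected network (FC) stalls below 50%. The two have similar clean accuracy, and enlarging the FC helps only a little. The same report introduces a modified version of the Bernoulli model of Schmidt et al. [4]. It leaves open both the reason for the gap and whether robust training can be proved to succeed.

Several works show that robust training succeeds on sufficiently wide networks [5, 6, 7], and others show that certain models near a random initialization are not robust [8, 9]. Separations between CNNs and FCs are known for clean learning tasks [10, 11]. None of these settles the following question:

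*How wide must a network be for robust training to succeed in the Bernoulli model, and how does this depend on the architecture?*

We study ReLU networks with one Gaussian-initialized hidden layer, whose filters each see $k$ of the $d$ pixels. An FC is the case $k=d$. Both layers are trained by stochastic gradient descent (SGD) on fresh samples, against an exact $\ell_\infty$ adversary of fixed radius $\epsilon\in(0,1)$. The squared step sizes have a suitably bounded sum, the output layer starts with bounded norm, and the hidden step is divided by the number of connections per filter. Each pixel has polynomially small correlation with the label, but together the pixels predict it well. In this setting, for every $k$ from a fixed power of $\log d$ up to $d$, the number of channels needed is
$$d^{\Theta(\log k)}.$$
In particular, robust training of an FC fails at every polynomial width, however long it runs. Yet a robust FC of width $4d$ exists, standard training of an FC succeeds at polynomial width, and robust training of a CNN with single-pixel filters succeeds with a constant number of channels.

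**Roadmap.** Section 2 specifies the networks and the training procedure, and compares our results with earlier ones.

Section 3 contains the main result, the lower bound. Below the threshold, no choice of output weights does noticeably better than guessing. The adversary then shrinks the output layer before the filters have time to change.

Section 4 gives the matching upper bound, together with the positive results for small filters and for standard training.

## 2 Adversarial Training

**Robustness setup.** Inputs lie in $\{\pm1\}^d$, and the adversary may replace $x$ by any point of $B(x)=\{z:\|z-x\|_\infty\le\epsilon\}$, where $\epsilon<1$. For a continuous score function $f$, define the worst-case margin, robust error and robust loss by
$$M_f(x,y)=\min_{z\in B(x)}yf(z),\qquad \mathrm{Err}(f)=\mathbb P[M_f\le0],\qquad \mathrm{Loss}(f)=\mathbb E\,\ell(M_f).$$
Here $\ell(u)=\log(1+e^{-u})$. Logarithms are natural, and unmarked norms are Euclidean or Frobenius.

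**Networks.** A patch system of size $k$ consists of injections $\pi_1,\dots,\pi_J:[k]\to[d]$ whose images cover $[d]$, with $\pi_p(e)\ne\pi_{p'}(e)$ for all $e$ whenever $p\ne p'$. In particular $J\le d$. The sliding windows of a convolution are an example. Write $x_{[p]}=(x_{\pi_p(e)})_{e\in[k]}$ and $\sigma(u)=\max(u,0)$. A network with $m$ channels is
$$f(x)=\sum_{i=1}^m\sum_{p=1}^J a_{ip}\,\sigma(w_i\cdot x_{[p]}+b_i).\tag{1}$$
Taking $k=d$ and $J=1$ gives an FC of width $m$. We write $V$ for the matrix with rows $(w_i,b_i)$.

**Algorithm 1: Robust training with an exact adversary**

> **Input:** initial output weights $a_0$, deterministic step sizes $\eta_t\ge0$, a ratio $\lambda\ge0$, and any batch size.
>
> Form $V_0$ by drawing all $w_i\sim\mathcal N(0,I_k/k)$ and $b_i\sim\mathcal N(0,1)$ independently.
>
> For $t=0,1,\dots$, let $f_t$ be the network with parameters $(a_t,V_t)$, and do the following.
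> 1. Draw a fresh batch. Replace each input $x$ by a minimizer $\tilde x$ of $yf_t$ on $B(x)$.
> 2. Holding the points $\tilde x$ fixed, let $(g_a,g_V)$ be the batch average of the gradient of $\ell(yf_t(\tilde x))$. Any value in $[0,1]$ may be used for $\sigma'(0)$.
> 3. Set $a_{t+1}=a_t-\eta_tg_a$ and $V_{t+1}=V_t-\lambda\eta_tg_V$.

**Step sizes.** Our lower bound depends on the schedule only through
$$\kappa=\|a_0\|^2+mJk\sum_t\eta_t^2 .$$
It assumes that
$$\lambda Jk\,\kappa\le k^{2/5}.\tag{2}$$
By the *default scaling* we mean $\lambda=1/(Jk)$, $\|a_0\|\le1$ and $mJk\sum_t\eta_t^2\le1$, which satisfies (2) for large $k$. It allows $N$ steps of size $(mJkN)^{-1/2}$ for any $N$, as well as infinite schedules with $\sum_t\eta_t=\infty$.

For the weights of an FC, $\lambda=1/d$ amounts to using equal steps in both layers after rescaling inputs to unit norm and initial weights to unit variance. Condition (2) also allows an FC to use $\lambda=1$ on raw pixels, provided $\kappa\le d^{-3/5}$. It does not allow $\lambda=1$ together with $\|a_0\|$ of order one.

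**Comparison with earlier results.** Schmidt et al. [4] show that linear classifiers are not robust in the Bernoulli model once $\epsilon$ exceeds a constant multiple of the pixel bias, and that thresholding the pixels repairs this.

Two lower bounds for networks are closest to ours. In a sparse coding model, Allen-Zhu and Li [8] prove robust error $1/2-o(1)$ for polynomial-size neural tangent models and for constant-degree polynomials. In their model, adversarial training of the actual network succeeds. Wang et al. [9] prove that networks with fixed random output signs are not robust, assuming that the hidden weights stay near initialization. Related results bound the sensitivity of interpolating random feature models [12]. Our lower bound allows arbitrary output weights, and we prove that training stays near initialization for all time rather than assuming it.

On the positive side, [5, 6] bound the robust training loss. Li and Telgarsky [7] train the hidden layer against an exact adversary and obtain near-optimal robust test error, at a width governed by a complexity measure of the distribution. For Algorithm 1 on the Bernoulli model, we determine the width up to a constant factor in the exponent. Finally, our separation differs from [10, 11] in that the clean task is easy for both architectures. We know of no earlier separation of this kind for robust training.

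## 3 Large Filters in the Bernoulli Model

### 3.1 Weakly correlated features

**Definition 1** (Modified Bernoulli model [3]). *Fix $\theta^*\in\{\pm1\}^d$ and $\tau\in[0,1/2]^d$. The label $y$ is a uniform sign. Given $y$, the coordinates of $x\in\{\pm1\}^d$ are independent, with $\mathbb P[x_j=y\theta_j^*\mid y]=\frac12+\tau_j$.*

Let $\mu_j=\theta^*_j\tau_j$. For any $\epsilon<1$, the classifier $\sum_j\mu_j\operatorname{sign}(x_j)$ is unaffected by the adversary. Its robust error is at most $e^{-2\|\tau\|^2}$ by Hoeffding's inequality. On $\{|u|\ge1-\epsilon\}$, the function $\operatorname{sign}(u)$ is a combination of four ReLUs (Appendix B.2). Thus $4k$ channels suffice to represent this classifier.

A useful example is $\tau_j=d^{-1/4}$, the scale studied in [4]. There the robust error just obtained is at most $e^{-2\sqrt d}$.

### 3.2 Robust training

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\alpha\in(0,1/2)$, let $c=\alpha^2/(100\log(24/\epsilon))$, and let $d$ be sufficiently large. Suppose that*
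$$\max_j\tau_j\le d^{-\alpha},\qquad(\log d)^{100/\alpha}\le k\le d,\qquad m\le d^{\,c\log k}.$$
*Run Algorithm 1 with parameters satisfying (2). With probability at least $1-51k^{-1/20}$, all of the following hold.*

1. *For every $t$, $\mathrm{Err}(f_t)\ge\frac12-d^{-\alpha/7}$ and $\mathrm{Loss}(f_t)\ge\log2$.*
2. *For every $t$, each entry of $V_t$ is within $1/k$ of its initial value.*
3. *If $\sum_t\eta_t=\infty$, then $a_t\to0$, so the network converges to the zero function.*

*Proof.* See Appendix A. $\square$

The first statement covers all iterates at once, so early stopping does not help. The second shows that the thresholding observed for linear classifiers in [3] does not occur in the hidden layer. Initial weights have typical size $1/\sqrt k$, and even pixels with $\tau_j=0$ essentially keep theirs. The third is a collapse of the kind that Madry et al. [2] observed for small networks. Here it occurs at widths far beyond what is needed to represent a robust classifier.

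### 3.3 Spread hidden layers

Theorem 1 rests on a statement that does not involve training. Regard (1) as a network with $n=mJ$ hidden units,
$$f(x)=\sum_{i=1}^na_i\sigma(v_i\cdot x+b_i),\qquad v_i\in\mathbb R^d .$$
Put $L=\log d$ and $H=\sqrt k/L^{10}$.

**Definition 2** (Spread layer). *The hidden layer is spread if each $v_i$ has at most $k$ nonzero entries and there are $s_1,\dots,s_n\in[-1,1]^d$ such that, for all $i$ and all $l\ne i$,*
$$\|v_i\|\le2,\qquad\|v_i\|_\infty\le L^2/\sqrt k,\qquad|b_i|\le L^2,$$
$$|v_i\cdot\mu|\le L^2d^{-\alpha},\qquad v_i\cdot s_i\ge\sqrt k/2,\qquad|v_l\cdot s_i|\le L^2 .$$

**Proposition 1.** *Let $\epsilon,\alpha,c,d,\tau,k$ be as in Theorem 1. If the hidden layer is spread and $n\le d^{\,2c\log k}$, then for every $a\in\mathbb R^n$,*
$$\mathrm{Err}(f)\ge\tfrac12-d^{-\alpha/7}\qquad\text{and}\qquad\mathbb E\,M_f\le-H\|a\|_\infty .$$

*Proof.* See Appendix A.2. $\square$

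The idea is that a positive example becomes a negative example when a small random set of its pixels is flipped. Such flips barely move any hidden unit. At that scale, a smoothed version of the network is close to a polynomial whose degree is a small multiple of $\log d$. A polynomial of this degree responds much less to the flips than to the adversary.

The bound on $\mathbb E\,M_f$ is what traps training. It forces $\|a_t\|^2$ to decrease in proportion to $\|a_t\|_\infty$, up to the effect of the finite step size. The speed of the filters is also bounded by a multiple of $\|a_t\|_\infty$, so the total distance they can travel is small.

## 4 Small filters train at small width

The next theorem shows that the exponent in Theorem 1 has the right order.

**Theorem 2.** *Fix $\epsilon\in[0,1)$ and $\delta\in(0,1)$. There is $C=C(\epsilon,\delta)$ such that the following holds for sufficiently large $d$. Suppose that $\|\tau\|\ge\log d$ and $\|a_0\|\le1$. Run Algorithm 1 for $N=\lceil30/(\delta\eta)\rceil$ steps of any constant size $0<\eta\le\delta/(31mJk)$. Assume one of the following.*

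- *(a) Any filter size: $\lambda\le1$ and $m\ge d^{\,C\log(2k)}$.*
- *(b) Single-pixel filters: $k=1$, $\lambda\le1/d$ and $m\ge C$.*
- *(c) Standard training, any filter size: $\epsilon=0$, $\lambda\le1$ and $m\ge d^{\,C}$.*

*Then, with probability at least $1-\delta$ over $V_0$,*
$$\frac1N\sum_{t<N}\mathbb E\,[\mathrm{Err}(f_t)\mid V_0]\le5\delta .$$

*Proof.* See Appendix B. $\square$

With $\lambda=1/(Jk)$, this schedule obeys the default scaling. Theorems 1 and 2 therefore apply to the same procedure, and Table 1 collects the outcome. With the largest permitted step, the number of iterations is $O(mJk)$.

| Filter size | Standard training | Robust training |
|---|---|---|
| $k=1$ | $O(1)$ suffices | $O(1)$ suffices |
| $k$ constant | $d^{O(1)}$ suffices | $d^{O(1)}$ suffices |
| $(\log d)^{100/\alpha}\le k\le d$ | $d^{O(1)}$ suffices | threshold $d^{\Theta(\log k)}$ |
| FC ($k=d$) | $d^{O(1)}$ suffices | threshold $d^{\Theta(\log d)}$ |

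*Table 1: Number of channels for Algorithm 1 to reach a small constant error under the default scaling, when $\max_j\tau_j\le d^{-\alpha}$ and $\|\tau\|\ge\log d$.*

## 5 Concluding Remarks and Future Directions

The modified Bernoulli model is rich enough to produce a provable gap between CNNs and FCs under robust training. With weak features, an exact adversary and the default scaling, one hidden layer of constant-size filters needs only polynomially many channels. A fully connected hidden layer needs width $d^{\Theta(\log d)}$. Any general guarantee for robust training that covers this setting must therefore allow quasi-polynomial width.

Our results are asymptotic, and they do not by themselves account for the MNIST figures in [3]. Those experiments use deeper networks, Adam and projected gradient attacks, on data that has some strongly correlated pixels.

**Future Directions.** Can condition (2) be removed, or does a faster hidden layer escape the collapse? Proposition 1 is independent of the training method, so below the threshold any successful method must leave the set of spread layers. It is also open whether the threshold is $d^{\Theta(\log k)}$ for $k$ between a large constant and a power of $\log d$, and whether depth lowers it.

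## A Proof of Theorem 1

Throughout, $d$ is large in terms of $\alpha$ and $\epsilon$. We use $k\ge L^{100/\alpha}\ge L^{200}$ and
$$n=mJ\le d^{\,c\log k+1}\le d^{\,2c\log k}\le e^{L^2}.$$

### A.1 The initial layer is spread

**Lemma 1.** *With probability at least $1-e^{-L^3}$, every $V$ whose entries are within $1/k$ of those of $V_0$ defines a spread layer.*

*Proof.* Let $v_i^0$ be the initial weight vector of unit $i$, and take $s_i=\operatorname{sign}(v_i^0)$, with zeros outside its patch. The allowed perturbation changes $v_i$ by at most $1$, $k^{-1/2}$ and $k^{-1}$ in the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. It therefore suffices that initially $\|v_i^0\|\le3/2$, that $\|v_i^0\|_1\ge0.7\sqrt k$, and that the four inequalities involving $L^2$ hold with $L^2/2$ in its place.

Since $\sqrt{2/\pi}>0.7$, Gaussian concentration shows that the first two conditions fail with probability $e^{-\Omega(k)}$ per unit. The quantities $\sqrt k\,v^0_{ij}$, $b_i$ and $d^\alpha v_i^0\cdot\mu$ are centered Gaussians of variance at most one. So is $v_l^0\cdot s_i$ when the two units use different filters.

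If they use the same filter $w$, then $v_l^0\cdot s_i=\sum_ew_{\chi(e)}\operatorname{sign}(w_e)$ for a partial injection $\chi$ of $[k]$. By the definition of a patch system, $\chi$ has no fixed point. The pairs $\{e,\chi(e)\}$ thus form a loopless multigraph of maximum degree at most two, which splits into three matchings. The sum over each matching is a centered Gaussian of variance at most one.

Each of the $O(n^2d)$ conditions fails with probability $e^{-\Omega(L^4)}$, and a union bound finishes the proof. $\square$

### A.2 Proof of Proposition 1

We use two classical facts about a real polynomial $g$ of degree at most $r$ [13].

- *Chebyshev's growth bound:* $|g(1)|\le(2/\gamma)^r\max_{[-\gamma,\gamma]}|g|$ for $0<\gamma\le1$.
- *Markov's derivative bound:* $\max_{[0,S]}|g'|\le(2r^2/S)\max_{[0,S]}|g|$.

Applying the second to a polynomial averaged over random inputs follows Nisan and Szegedy [14].

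The case $a=0$ is trivial, so by homogeneity assume $\|a\|_\infty=1$. On $[-2,2]^d$ each hidden unit is at most $2\|v_i\|_1+L^2\le5\sqrt k$, so $|f|\le5n\sqrt k$. Also $\|v_i\|\ge\|v_i\|_1/\sqrt k\ge1/2$.

**Step 1: Coupling the classes.** Draw $x$ from the class $y=1$. Given $x$, obtain $x'$ by flipping each coordinate $j$ independently with probability
$$q_j(x)=\frac{2\tau_j}{1/2+\tau_j}\,\mathbf 1\{x_j=\theta_j^*\}\le4d^{-\alpha}.$$
Then $x'$ has the law of the class $y=-1$. Define
$$D=\max_{B(x')}f-\min_{B(x)}f .$$
If $D>0$, at least one of $x,x'$ is a robust error. Hence
$$2\,\mathrm{Err}(f)\ge\mathbb P[D>0],\qquad\mathbb E\,M_f=-\tfrac12\mathbb E\,D.\tag{3}$$

Call $x$ *typical* if, for every $i$,
$$|v_i\cdot x+b_i|\le4L^2,\qquad\Big|2\sum_jv_{ij}x_jq_j(x)\Big|\le5L^2d^{-\alpha}.\tag{4}$$
The mean of $v_i\cdot x$ is $2v_i\cdot\mu$. The expression inside the second absolute value has mean $4v_i\cdot\mu$, and its independent terms have ranges of length at most $8d^{-\alpha}|v_{ij}|$. By Hoeffding's inequality, $x$ is atypical with probability at most $4ne^{-L^4/128}\le e^{-L^3}$.

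Fix a typical $x$. Until the last paragraph of the proof, probabilities are conditional on $x$.

**Step 2: Smoothing.** Let $Z\sim\mathcal N(0,I_d)$ and set
$$\bar f(z)=\mathbb Ef(z+L^{-2}Z)=\sum_ia_iF_i(v_i\cdot z+b_i).$$
Here $F_i$ is $\sigma$ convolved with a centered Gaussian of standard deviation $\nu_i=L^{-2}\|v_i\|\in[L^{-2}/2,\,2L^{-2}]$. With $\varphi$ the standard normal density, $0\le F_i'\le1$ and $F_i''(u)=\varphi(u/\nu_i)/\nu_i$. Fourier inversion gives $|\varphi^{(r)}|\le\mathbb E|Z_1|^r\le r!$. Therefore
$$|F_i-\sigma|\le1,\qquad|F_i^{(r)}|\le r!\,(2L^2)^r\quad(r\ge1).\tag{5}$$

The event $\|L^{-2}Z\|_\infty>\epsilon/2$ has probability at most $2de^{-\epsilon^2L^4/8}$, and $f$ is $2n$-Lipschitz. By Cauchy–Schwarz, this event contributes at most $1$ to $\mathbb E|f(z+L^{-2}Z)-f(z)|$. So for every $\xi\in\{\pm1\}^d$,
$$\min_{B(\xi)}f-1\le\bar f(z)\le\max_{B(\xi)}f+1\qquad\text{whenever }\|z-\xi\|_\infty\le\epsilon/2.\tag{6}$$

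**Step 3: The other units cannot cancel the largest one.** Choose $i$ with $|a_i|=1$. Let $N=2\lceil L^2\rceil\le3L^2$ and
$$z_r=x+(r-N/2)L^{-7}s_i,\qquad r=0,\dots,N .$$
These points are within $\epsilon/4$ of $x$ in $\ell_\infty$. Consider the $N$th difference
$$\Delta=\sum_{r=0}^N(-1)^r\binom Nr\bar f(z_r).$$

The argument of a unit $l\ne i$ moves in steps of size at most $L^{-5}$. By (5), its contribution has magnitude at most
$$L^{-5N}N!\,(2L^2)^N\le(6/L)^N\le e^{-2L^2}.$$
All such units together contribute at most $1$.

The argument of unit $i$ moves in steps of size $h=L^{-7}v_i\cdot s_i\ge\sqrt k/(2L^7)$. By (4) and (5), $F_i(v_i\cdot z_r+b_i)$ is within $5L^2$ of $h\,\sigma(r-N/2)$. The centered second difference of the sequence $\sigma(r-N/2)$ is the indicator of $r=N/2$. Its $N$th difference therefore has magnitude $\binom{N-2}{N/2-1}\ge2^N/(4N)$. It follows that
$$|\Delta|\ge2^N\Big(\frac h{4N}-5L^2\Big)-1 .$$
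On the other hand, $|\Delta|\le2^{N-1}\big(\max_r\bar f(z_r)-\min_r\bar f(z_r)\big)$. Hence
$$\max_r\bar f(z_r)-\min_r\bar f(z_r)\ge\frac{\sqrt k}{12L^9}-11L^2\ge6H.\tag{7}$$
From now on, $z$ denotes a point $z_r$ attaining the maximum.

**Step 4: A local polynomial.** Put $\rho=k^{-\alpha/4}$, $K=\lfloor10cL/\alpha\rfloor$ and $\gamma=\epsilon/12$. Define the symmetric convex set
$$\mathcal C=\{u:\|u\|_\infty\le3,\ |v_l\cdot u|\le\rho\text{ for all }l\}.$$
Let $G$ be the degree-$K$ Taylor polynomial at $0$ of $u\mapsto\bar f(z+u)$. Since $2L^2\le k^{\alpha/20}$, (5) gives
$$|\bar f(z+u)-G(u)|\le n(2L^2\rho)^{K+1}\le nk^{-\alpha(K+1)/5}\le nk^{-2cL}\le1\qquad(u\in\mathcal C).\tag{8}$$

Let $u^*$ maximize $G$ on $\gamma\mathcal C$, and let $\omega=G(u^*)-\min_{\gamma\mathcal C}G$. For $u\in\mathcal C$, the polynomial $s\mapsto G(su)-G(u^*)$ is bounded by $\omega$ in absolute value on $[-\gamma,\gamma]$. Chebyshev's growth bound and the choice of $c$ give
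$$|G(u)-G(u^*)|\le(24/\epsilon)^K\omega\le d^{\alpha/10}\omega\qquad(u\in\mathcal C).\tag{9}$$
For all $\|u\|_\infty\le3$ we have $|v_l\cdot u|\le6\sqrt k$. Since $K\le L/10$, (5) also gives the crude bound
$$|G(u)-G(0)|\le nK(12L^2\sqrt k)^K\le e^{2L^2}.\tag{10}$$

Now set $\Gamma=G(u^*)-\min_{B(x)}f$. Since $G(u^*)\ge G(0)=\bar f(z)$, (6) and (7) give $\Gamma\ge6H-1$. Every point of $z+\gamma\mathcal C$ is within $\epsilon/2$ of $x$, so (6) and (8) give $\Gamma\ge\omega-2$. In particular,
$$\Gamma\ge5H,\qquad\omega+1\le2\Gamma.\tag{11}$$

**Step 5: The polynomial barely responds to the flips.** Let $S=d^{2\alpha/5}$. For $s\in[0,S]$, let $\xi_s$ have coordinates $-2x_j\zeta_j$, where the $\zeta_j$ are independent Bernoulli variables with means $sq_j(x)\le4d^{-3\alpha/5}$. We may take $\xi_1=x'-x$.

By (4), the mean of $v_l\cdot\xi_s$ has magnitude at most $5L^2d^{-3\alpha/5}\le\rho/4$. Its variance is at most $64d^{-3\alpha/5}\le64\rho^2d^{-\alpha/10}$. Each centered summand has magnitude at most $2L^2/\sqrt k\le\rho L^{-70}$. Bernstein's inequality gives $\mathbb P[|v_l\cdot\xi_s|>\rho/2]\le e^{-L^4}$. Since $u^*\in\gamma\mathcal C$ and $\|\xi_s\|_\infty\le2$, a union bound yields
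$$\mathbb P[u^*+\xi_s\notin\mathcal C]\le e^{-L^3}\qquad(0\le s\le S).\tag{12}$$

Consider
$$\Psi(s)=\mathbb E\big(G(u^*+\xi_s)-G(u^*)\big)^2 .$$
The squared expression is a polynomial of degree at most $2K$ in the $\zeta_j$. After making it multilinear, taking the expectation replaces each $\zeta_j$ by $sq_j(x)$. So $\Psi$ is a polynomial in $s$ of degree at most $2K$, with $\Psi(0)=0$.

By (9), (10) and (12), we have $0\le\Psi\le d^{\alpha/5}\omega^2+1$ on $[0,S]$. Markov's derivative bound and (11) give
$$\Psi(1)\le\frac{8K^2}{S}\big(d^{\alpha/5}\omega^2+1\big)\le32K^2d^{-\alpha/5}\Gamma^2\le d^{-\alpha/6}\Gamma^2.\tag{13}$$

**Step 6: Conclusion.** Let $Y=G(u^*+\xi_1)-G(u^*)$, so that $\mathbb EY^2=\Psi(1)$. The point $z+u^*+\xi_1$ is within $\epsilon/2$ of $x'$. When $u^*+\xi_1\in\mathcal C$, (6) and (8) therefore give
$$D\ge\Gamma+Y-2 .$$
In all cases $|D|\le10n\sqrt k$. Using (11), (12) and (13),
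$$\mathbb P[D\le0\mid x]\le\mathbb P\big[|Y|\ge\Gamma/2\mid x\big]+e^{-L^3}\le5d^{-\alpha/6},$$
$$\mathbb E[D\mid x]\ge(\Gamma-2)(1-e^{-L^3})-d^{-\alpha/12}\Gamma-10n\sqrt k\,e^{-L^3}\ge\Gamma/2\ge\tfrac52H .$$

Finally, average over $x$. Atypical inputs have probability at most $e^{-L^3}$, so $\mathbb P[D\le0]\le6d^{-\alpha/6}$ and $\mathbb ED\ge2H$. Both claims now follow from (3). $\square$

### A.3 The training dynamics

We use a supermartingale argument in the style of Robbins and Siegmund [15]. Condition on an initialization satisfying Lemma 1, and define
$$A_t=\sum_{s<t}\eta_s\|a_s\|_\infty,\qquad T=\inf\{t:2\lambda JkA_t>1\}.$$
Since $|\ell'|\le1$ and $\|\tilde x\|_\infty\le2$, every entry of $g_V$ at step $s$ has magnitude at most $2J\|a_s\|_\infty$. For $t<T$, each entry of $V_t$ has therefore moved by at most $2\lambda JA_t\le1/k$. So the layer is spread and Proposition 1 applies to $f_t$.

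For a single example with worst-case margin $M$, the inner product of $a_t$ with the output gradient is $M\ell'(M)$. As $\ell'$ is increasing and $\ell'(0)=-1/2$, this is at least $-M/2$. For $t<T$ we also have $\|g_a\|^2\le25nk$. The batch is fresh, so conditionally on the past, for $t<T$,
$$\mathbb E_t\|a_{t+1}\|^2\le\|a_t\|^2-\eta_tH\|a_t\|_\infty+25nk\,\eta_t^2 .$$
It follows that
$$X_t=\|a_t\|^2+HA_t+25nk\sum_{s\ge t}\eta_s^2,$$
stopped at $T$, is a nonnegative supermartingale with $X_0\le25\kappa$. If $T<\infty$, then $2\lambda JkX_T>H$. The maximal inequality and (2) give
$$\mathbb P[T<\infty]\le\frac{50\lambda Jk\kappa}{H}\le50L^{10}k^{-1/10}\le50k^{-1/20}.$$
Adding the failure probability of Lemma 1 gives at most $51k^{-1/20}$.

Suppose $T=\infty$. Statement 2 has already been shown. Statement 1 follows from Proposition 1 and the inequality $\ell(M)\ge\log2-M/2$. For statement 3, $X_t$ converges almost surely on this event. Hence the increasing sequence $A_t$ has a finite limit, and so does $\|a_t\|$. If $\sum_t\eta_t=\infty$, finiteness of $\lim A_t$ forces $\liminf\|a_t\|_\infty=0$. Thus $a_t\to0$. $\square$

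## B Proof of Theorem 2

The proof follows a familiar plan. We approximate a polynomial by random features, as in [16], and compare SGD with a fixed reference network, as in [7, 17]. The point is to keep track of the filter size.

### B.1 Approximating a polynomial in one pixel

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $G(u)=\sum_{r=2}^Kp_ru^r$ with $\sum_r|p_r|\le2^K$, and put $\Lambda=d(2k)^K$. If $m\ge\Lambda^{C_1}$, then for each $e\in[k]$, with probability at least $1-d^{-2}$ over $V_0$, there is $c^{(e)}\in\mathbb R^m$ with*
$$\|c^{(e)}\|\le d^{-4},\qquad\sup_{v\in[-2,2]^k}\Big|\sum_ic_i^{(e)}\sigma(w_i\cdot v+b_i)-G(v_e)\Big|\le\frac1d .$$

*Proof.* Let $(w,b)$ be one initial channel, let $g=\sqrt k\,w$, and let $\mathrm{He}_r$ be the monic Hermite polynomial of degree $r$. Its Gaussian $L^2$ norm is $\sqrt{r!}$, and by hypercontractivity its $L^4$ norm is at most $3^{r/2}\sqrt{r!}$.

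Gaussian integration by parts gives $\mathbb E[\mathrm{He}_r(g_e)(g\cdot v)^r]=r!\,v_e^r$. The integrand is even in $g$, so
$$v_e^r=\frac{2k^{r/2}}{r!}\,\mathbb E\big[\mathrm{He}_r(g_e)\,\sigma(w\cdot v)^r\big].$$
We also have $\sigma(s)^r=r(r-1)\int_0^\infty u^{r-2}\sigma(s-u)\,du$. We truncate this integral at $R=\sqrt{200\log\Lambda}$ by defining
$$\psi(w,b)=\frac{\mathbf 1\{-R\le b\le0\}}{\varphi(b)}\sum_{r=2}^Kp_r\frac{2k^{r/2}}{(r-2)!}\,\mathrm{He}_r(g_e)\,|b|^{r-2}.$$

The omitted part of the integral vanishes unless $w\cdot v>R$. The variable $w\cdot v$ is a centered Gaussian of variance at most $4$. Hence $\mathbb P[w\cdot v>R]\le\exp(-R^2/8)$, and the $L^4$ norm of $(w\cdot v)^r$ is at most $4^rr^{r/2}$. By Hölder's inequality with exponents $2,4,4$, and using $r^r\le3^rr!$,
$$\big|\mathbb E[\psi\,\sigma(w\cdot v+b)]-G(v_e)\big|\le\sum_r|p_r|\frac{2k^{r/2}4^rr^{r/2}}{\sqrt{r!}}\exp(-R^2/32)\le2(2k)^{4K}\Lambda^{-6}\le\frac1{2d}.$$

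Next, $R^j/\sqrt{j!}\le\exp(R^2/2)$ for every $j$. This gives
$$(\mathbb E\psi^4)^{1/4}\le2\sqrt{2\pi}\,K\,2^K(3k)^{K/2}\exp(R^2)=\Lambda^{O(1)}.$$
Set $c_i^{(e)}=\psi(w_i,b_i)/m$, so that $\mathbb E\|c^{(e)}\|^2\le\Lambda^{O(1)}/m$. Symmetrization and the contraction principle for Rademacher averages [18] each cost a factor of two, and $\|(v,1)\|\le\sqrt{5k}$. Therefore
$$\mathbb E\sup_v\Big|\sum_ic_i^{(e)}\sigma(w_i\cdot v+b_i)-\mathbb E[\psi\,\sigma(w\cdot v+b)]\Big|\le4\sqrt{\frac{5k}m}\,\big(\mathbb E\,\psi^2(\|w\|^2+b^2)\big)^{1/2}\le\frac{\Lambda^{O(1)}}{\sqrt m}.$$
For large $C_1$, Markov's inequality for nonnegative random variables gives both claims. $\square$

### B.2 A reference network

Choose a constant $A>0$ with $\ell(2A-1)\le\delta/2$, and let $\beta=A\mu/\|\tau\|^2$. Then $\|\beta\|\le A/\log d$, and $y\beta\cdot x$ has mean $2A$ and variance at most $\|\beta\|^2$. Suppose that output weights $a^*$ satisfy
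$$|f_{a^*,V_0}(z)-\beta\cdot x|\le1\qquad\text{for all }x\in\{\pm1\}^d,\ z\in B(x).\tag{14}$$
Since $\ell$ is decreasing and $1$-Lipschitz, $\mathrm{Loss}(f_{a^*,V_0})\le\delta/2+\|\beta\|\le\delta$. In each case we find such an $a^*$ with probability at least $1-\delta/2$.

**Case (a).** Write $(1-s)^{-3/2}=\sum_{j\ge0}\gamma_js^j$, where $0<\gamma_j\le j+1$. For $|u|\in[1-\epsilon,1+\epsilon]$,
$$\operatorname{sign}(u)=(u/2)^3\sum_{j\ge0}\gamma_j(1-u^2/4)^j,\qquad0<1-u^2/4\le1-(1-\epsilon)^2/4 .$$
Truncating at a suitable $j_0=O_\epsilon(\log d)$ gives a polynomial $G$ within $1/d$ of the sign on this set. It has degree $K=2j_0+3$ and no terms of degree below $3$. Its absolute coefficients sum to at most $\frac18\sum_{j\le j_0}(j+1)(5/4)^j\le2^K$.

Here $\Lambda=d^{O_\epsilon(\log(2k))}$. For large $C$, Lemma 2 applies to all $e\in[k]$ simultaneously with probability at least $1-1/d$. Start from $a^*=0$. For each pixel $j$, choose $(p,e)$ with $\pi_p(e)=j$ and add $\beta_jc^{(e)}$ to $(a^*_{ip})_{i\le m}$. Since $\|\beta\|_1\le\sqrt d$, the error in (14) is at most $2/\sqrt d$, and $\|a^*\|\le d^{-3}$.

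**Case (c).** Now $B(x)=\{x\}$, so the same construction works with $G(u)=u^3$. Here $\Lambda\le8d^4$, and again $\|a^*\|\le d^{-3}$.

**Case (b).** Here $J=d$. Let $r=1-\epsilon$. If $s\in[-r,-r/2]$ and $s'\in[r/2,r]$, then
$$\frac{\sigma(u-s)-\sigma(u-s')}{s'-s}$$
equals $1$ for $u\ge r$ and $0$ for $u\le-r$. Subtracting a function of the same form in $-u$ gives $\operatorname{sign}(u)$ on $|u|\ge r$.

A channel computes $|w|\,\sigma(\pm u-s)$ with $s=-b/|w|$. Each of the four required types occurs with $|w|\ge1$ with a positive probability depending only on $\epsilon$. For $m\ge C$, all four are present with probability at least $1-\delta/2$. They express the sign with coefficients of magnitude at most $1/r$. So (14) holds with no error, and $\|a^*\|\le2\|\beta\|/r=O(1/\log d)$.

### B.3 Training competes with the reference network

The variable $\|V_0\|^2$ has mean $2m$ and variance at most $4m$. So $\|V_0\|^2\le4m$ except with probability $1/m\le\delta/2$. Condition on an initialization for which this holds and $a^*$ exists.

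Let $Q=5Jk$. For inputs in $[-2,2]^d$, Cauchy–Schwarz gives
$$\|\nabla_af\|\le\sqrt Q\,\|V\|,\qquad\|\nabla_Vf\|\le\sqrt Q\,\|a\|,\qquad|f_{a,V}-f_{a,V'}|\le\sqrt Q\,\|a\|\,\|V-V'\|.\tag{15}$$
Put $U=\eta N\in[30/\delta,31/\delta]$, so that $mJk\eta^2N\le1$. Let
$$D_0=\lambda\sqrt Q\,U\sqrt{U+46}.$$
In cases (a) and (c) we have $Q\le5d^2$, $\lambda\le1$, $\|a^*\|\le d^{-3}$ and, for large $C$, $m\ge d^3$. In case (b) we have $Q=5d$, $\lambda\le1/d$ and $\|a^*\|=o(1)$. So in every case, for large $d$,
$$D_0\le\sqrt m,\qquad\|a^*\|\le1,\qquad\sqrt Q\,\|a^*\|D_0\le\delta.\tag{16}$$

We claim that $\|V_t-V_0\|\le D_0$ for all $t\le N$. Suppose this holds at all times $s<t$. At those times $\|V_s\|^2\le9m$, so $\|g_a\|^2\le45mJk$ by (15). Since $-M\ell'(M)=M/(1+e^M)\le1/2$ for all $M$,
$$\|a_{s+1}\|^2\le\|a_s\|^2+\eta+45mJk\eta^2 .$$
Thus $\|a_s\|^2\le U+46$ for $s\le t$. Summing the hidden-layer updates and using (15) gives $\|V_t-V_0\|\le D_0$, which completes the induction.

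By (15) and (16), $\mathrm{Loss}(f_{a^*,V_t})\le2\delta$ throughout training. For each attacked example, the loss is convex in $a$. The attack is exactly worst-case for $f_t$, and it is feasible against $f_{a^*,V_t}$. Hence, conditionally on the past,
$$\mathbb E_t\langle g_a,a_t-a^*\rangle\ge\mathrm{Loss}(f_t)-\mathrm{Loss}(f_{a^*,V_t})\ge\mathrm{Loss}(f_t)-2\delta .$$
Expanding $\|a_{t+1}-a^*\|^2$ and summing over $t$ gives
$$\frac1N\sum_{t<N}\mathbb E\,\mathrm{Loss}(f_t)\le2\delta+\frac{\|a_0-a^*\|^2+45mJk\eta^2N}{2U}\le2\delta+\frac{49}{2U}\le3\delta .$$
Since $\mathrm{Err}\le\mathrm{Loss}/\log2$ and $3/\log2<5$, the theorem follows. $\square$
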